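# Worst-Case Cost of Deterministic Black-Box Solvers for the KKT-System of an SQP-type Method for Parameter Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each step of the Levenberg-Marquardt SQP-method of Burger and Mühlhuber leads to an indefinite system with a small penalty parameter $\beta$. They propose to iterate on the whole system instead of eliminating the state. We determine how much can be gained in this way, in the worst case, by deterministic methods that access the operators only through products with vectors. We fix the relative accuracy, a bound $\kappa>1$ on the condition number of the preconditioned state operator, and a regularly decaying bound $\sigma_j$ on the singular values of the linearized parameter-to-output map.

We show that, as $\beta\to0$, every such method needs $(2+o(1))\,n\log(1/(n\sqrt\beta))/|\log\rho|$ products with the state operator in the worst case, and we construct a simultaneous method that attains this cost. Here $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $n$ is the worst-case number of conjugate gradient steps with exact state solves. The optimal speed-up over elimination by a fixed polynomial solver tends to $1+1/a$ for $\sigma_j=j^{-a}$, and to $1$ for exponential decay.

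**Keywords:** Parameter Identification, All-at-once Methods, Indefinite Systems, Conjugate Gradients, Lower Bounds.

**AMS Subject Classification:** 65N21, 65F10, 65Y20, 90C55

## 1 Introduction

In the identification of a parameter in a partial differential equation, most of the computing time goes into the state equation. *Reduced* methods solve this equation and its adjoint whenever the linearized parameter-to-output map is evaluated. *Simultaneous*, or all-at-once, methods keep the state as an unknown and satisfy the equation only in the limit (cf. [2, 3, 8, 9]).

Burger and Mühlhuber [3] advocate the second approach for the Karush-Kuhn-Tucker (KKT) systems of their Levenberg-Marquardt SQP-method (LMSQP). They precondition the state equation and apply a Krylov-subspace method to the whole system. On a model problem their implementation is about 19 to 200 times faster than a reduced Levenberg-Marquardt method [3, Table 1]. We ask what speed-up can be *guaranteed*, by their solver or by any better one, from the quality of the preconditioner and the degree of ill-posedness.

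At a feasible iterate, the increments of an LMSQP-step solve

$$\|Eu-z\|^2+\beta\|q\|^2\to\min_{(u,q)\in X\times Q}\qquad\text{subject to}\quad Ku=Lq, \tag{1.1}$$

where $z\in Z$ is the current residual. (An inhomogeneous constraint is brought to this form by one state solve.) The KKT-system is

$$\begin{pmatrix}E^*E&0&K\\0&\beta I&-L^*\\K&-L&0\end{pmatrix}\begin{pmatrix}u\\q\\\lambda\end{pmatrix}=\begin{pmatrix}E^*z\\0\\0\end{pmatrix}.$$

We give $X$ the scalar product of the preconditioner, so that $K$ is the *preconditioned* state operator. Since we seek bounds independent of the discretization, we take $Q$, $X$ and $Z$ to be real $\ell^2$. The problem class consists of all $(K,L,E,z)$ with

$$K=K^*,\quad I\le K\le\kappa I,\quad \|L\|,\|E\|\le1,\quad s_j(T)\le\sigma_j\ \ (j\ge1), \tag{1.2}$$

where $T:=EK^{-1}L$ and $s_j$ denotes the $j$-th singular value. The number $\kappa>1$ is fixed, and throughout the paper we require:

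**Assumption 1.** We have $1\ge\sigma_1\ge\sigma_2\ge\dots>0$, and $\limsup_{j\to\infty}\sigma_{\lceil(1+\gamma)j\rceil}/\sigma_j<1$ for every $\gamma>0$.

This holds for $\sigma_j=j^{-a}$ and for $\sigma_j=\exp(-\omega j^s)$, with $a,\omega,s>0$. It implies $\sigma_j=O(j^{-a})$ for some $a>0$.

For a fixed $\varepsilon>0$, the task is to find $q$ with

$$J(q)\le(1+\varepsilon^2)\min J,\qquad J(q):=\|Tq-z\|^2+\beta\|q\|^2. \tag{1.3}$$

A *method* is a deterministic procedure in exact arithmetic that is given $z,\beta,\varepsilon,\kappa$ and $(\sigma_j)$. In each step it applies one of $K,L,L^*,E,E^*$ to a vector. The operator and the vector may depend in any way on the earlier results. After a bounded number of steps, it must return $q$ satisfying (1.3), for every problem in the class. Its *cost* is the largest number of products with $K$ that it uses, and $N_{\rm all}(\beta)$ is the least cost of a method.

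A *reduced method* fixes in advance a nonzero polynomial $p$, which represents the state solver. It accesses the problem only through products with $Ep(K)L$ and its adjoint, at cost $\deg p$ each. The least cost of such a method is $N_{\rm red}(\beta)$.

We write

$$\delta:=\sqrt\beta,\qquad \rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Let $n=n(\beta)$ be the worst-case number of steps that the conjugate gradient (CG) method, started at zero and using exact products with $T$ and $T^*$, needs to reach (1.3). We shall prove that, as $\beta\to0$,

$$N_{\rm all}\sim\frac{2n}{|\log\rho|}\log\frac1{n\delta},\qquad N_{\rm red}\sim\frac{2n}{|\log\rho|}\log\frac1{\delta}. \tag{1.4}$$

Thus elimination amounts to $2n$ state solves of accuracy $\delta$. The best simultaneous method costs as much as $2n$ solves of accuracy $n\delta$. In particular, no method removes the logarithmic factor caused by the inner iteration.

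The order of $n$ is classical (cf. [5, Chapter 7]). The optimality of Krylov-subspace methods when products with $T$ itself are counted is due to Nemirovsky and Yudin [11, 12]. Dereziński, Epperly and Meyer [4] recently proved lower bounds for linear systems that also cover randomized methods and outlying singular values. These results count products with a single operator and do not resolve the cost of evaluating $T$. Scaman et al. [16] and Salim et al. [15] found the complexity of minimization under linear constraints up to constant factors, in terms of two condition numbers. Their bounds take no account of the decay of singular values.

For severely ill-posed KKT-systems, Nielsen and Mardal [13, 14] bounded the number of MINRES steps by $O(\log^2\beta)$, for a stopping criterion different from (1.3). Bonazzoli, Haddar and Vu [1] proved convergence of methods with incomplete state solves. To our knowledge, neither the order of $N_{\rm all}$ nor its leading constant was known.

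The lower bound uses the adversary argument of [11, 12] and the idea from [16] of delaying information along a path. The new point is that ill-posedness leaves room for paths of length about $\log(1/(n\delta))/|\log\rho|$, and that this length is exactly right.

Section 2 describes the spectra that are hardest for CG. Section 3 contains the lower bound for all methods, and Section 4 a simultaneous method that attains it. Reduced methods are treated in Section 5. In Section 6 we evaluate the speed-up, and Section 7 discusses what remains open.

## 2 The Reduced Problem with Exact State Solves

All asymptotic statements refer to $\beta\to0$. Constants may depend on $\varepsilon$, $\kappa$ and $(\sigma_j)$.

### 2.1 Hard Sets

For a finite set $\Xi\subset(0,\infty)$ let

$$W(\Xi):=\sum_{x\in\Xi}\frac1x\prod_{y\in\Xi\setminus\{x\}}\frac{1+y^2}{|y^2-x^2|}=\sum_{x\in\Xi}\frac{|\ell_x(-1)|}{x}, \tag{2.1}$$

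where $\ell_x$ are the Lagrange polynomials for the nodes $x^2$, $x\in\Xi$. We call $\Xi$ *$\varepsilon$-hard*, or simply *hard*, if $W(\Xi)<1/\varepsilon$. We call it *admissible* if its $j$-th largest element is at most $\sigma_j/\delta$ for every $j$.

**Lemma 2.1.**

(i) *Removing the largest element does not increase $W$. For $\chi\ge1$ we have $W(\chi\Xi)\le W(\Xi)/\chi$.*

(ii) *The $k$-th smallest element of $\Xi$ is at least $(2k-1)/W(\Xi)$.*

(iii) *For each $k$ there is a hard set of $k$ elements in $(0,c_\varepsilon k]$, where $c_\varepsilon:=2/\operatorname{arsinh}(1/\varepsilon)$.*

*Proof.* In (2.1), each factor with $y>x$ exceeds one, and no factor increases under dilation by $\chi$. This gives (i).

For $b>0$ define a polynomial $p$ of degree $k-1$ by $xp(x^2)=\mathcal T_{2k-1}(x/b)$, where $\mathcal T_{2k-1}$ is the Chebyshev polynomial. Then

$$|p(-1)|=\sinh\big((2k-1)\operatorname{arsinh}(1/b)\big)\in\Big[\frac{2k-1}b,\ \sinh\frac{2k-1}b\Big].$$

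For (ii) we may assume by (i) that $\Xi$ has $k$ elements, and we take $b=\max\Xi$. Lagrange interpolation gives $|p(-1)|\le W(\Xi)$.

For (iii) take $b=c_\varepsilon k$ and $\Xi=\{b\cos(j\pi/(2k-1)):0\le j<k\}$. Both $xp(x^2)=\pm1$ and $\ell_x(-1)$ alternate in sign along $\Xi$. Hence $W(\Xi)=|p(-1)|<1/\varepsilon$. □

For a bounded operator $A$ and data $z$, let $J_A(v):=\|Av-z\|^2+\delta^2\|v\|^2$. The $k$-th CG-iterate minimizes $J_A$ over

$$\mathcal K_k:=\operatorname{span}\{(A^*A)^iA^*z:0\le i<k\},$$

and it requires at most $2k+1$ products with $A$ or $A^*$. The next lemma is a weighted form of Greenbaum's description [7] of the worst case for CG.

**Lemma 2.2.** *Let $k\ge1$.*

(i) *If the spectrum of $(AA^*)^{1/2}/\delta$ contains no hard set of $k+1$ elements, then $\min_{\mathcal K_k}J_A\le(1+\varepsilon^2)\min J_A$.*

(ii) *If $\Xi$ is a hard set of $k$ elements and $A=\delta\operatorname{diag}(\Xi)$, then there is $z\in\mathbb R^k$ without zero components such that $\min_{\mathcal K_{k-1}}J_A>(1+\varepsilon^2)\min J_A$.*

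*Proof.* Let $\bar v$ minimize $J_A$. The elements of $\mathcal K_k$ are the vectors $v=\bar v-p(A^*A/\delta^2)\bar v$ with $\deg p\le k$ and $p(-1)=1$. Let $\nu$ be $(1+x^2)^{-1}$ times the spectral measure of $z$ with respect to $(AA^*)^{1/2}/\delta$. Then

$$\min J_A=\int d\nu,\qquad J_A(v)-\min J_A=\int x^2p(x^2)^2\,d\nu. \tag{2.2}$$

For (i) it suffices to find such a $p$ with $x|p(x^2)|\le\varepsilon$ at all positive spectral points. If there are at most $k$ of them, we let $p(x^2)$ vanish there.

Otherwise, let $\Xi$ be any set of $k+1$ of these points. The interpolant with $p(x^2)=\operatorname{sign}(\ell_x(-1))/(xW(\Xi))$ satisfies $p(-1)=1$ and $x|p(x^2)|=1/W(\Xi)\le\varepsilon$ on $\Xi$. So any $k+1$ of the convex sets $\{p:x|p(x^2)|\le\varepsilon\}$ have a nonempty compact intersection in our $k$-dimensional affine space of polynomials. By Helly's theorem, all of them have a common point.

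For (ii) choose $z$ such that $\nu(\{x\})=|\ell_x(-1)|/x$. Then $\min J_A=W:=W(\Xi)$. If $\deg p\le k-1$ and $p(-1)=1$, then

$$1\le\int x|p(x^2)|\,d\nu\le W^{1/2}\Big(\int x^2p(x^2)^2\,d\nu\Big)^{1/2}.$$

Hence the excess in (2.2) is at least $1/W>\varepsilon^2W$. □

A set of singular values of $T/\delta$ is admissible. Conversely, every admissible set occurs in this way in the class (1.2), with $K=E=I$. Consequently, *$n$ is the largest number of elements of a hard admissible set*.

We apply Lemma 2.1 (iii), and Lemma 2.1 (ii) to the smallest and to the $\lceil n/2\rceil$-th largest element. For small $\beta$ this gives

$$c_\varepsilon k\delta\le\sigma_k\ \Rightarrow\ k\le n,\qquad \varepsilon\delta\le\sigma_n,\qquad \varepsilon n\delta\le\sigma_{\lceil n/2\rceil}. \tag{2.3}$$

The last bound holds for the cardinality of every hard admissible set, so $n$ is finite. Moreover, $n\to\infty$ and $n\delta\to0$.

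### 2.2 Perturbation and Truncation

We now show that $n$ is determined, to leading order, by singular values of size comparable to $n\delta$. Much smaller perturbations do not matter, and much larger singular values are not needed.

Fix $\gamma\in(0,1/4)$ and put $m:=\lceil\gamma n\rceil$. There is $\chi=\chi(\gamma)>1$ such that, for small $\beta$,

$$\chi\,\sigma_{j+m}\le\sigma_j\qquad(1\le j\le n+1). \tag{2.4}$$

Indeed, $j+m\ge\lceil(1+\gamma/2)j\rceil$, so Assumption 1 gives (2.4) for all $j$ beyond a fixed index. For the remaining $j$ it follows from $\sigma_{j+m}\to0$.

**Lemma 2.3.** *Let $0\le\theta=o(n\delta)$ and $\varepsilon'\to\varepsilon$. An $\varepsilon'$-hard set whose $j$-th largest element is at most $(\sigma_j+\theta)/\delta$ for all $j$ has at most $(1+o(1))n$ elements.*

*Proof.* Since $\gamma$ is arbitrary, it suffices to exclude $k:=n+2m+1$ or more elements for small $\beta$. Both hypotheses survive the removal of the largest element. So suppose that the set is $x_1>\dots>x_k$.

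By Lemma 2.1 (ii), $x_i\ge(2m+1)\varepsilon'\ge\gamma\varepsilon n$ for $i\le k-m$. Since $\theta/\delta=o(n)$, we get $x_i\le(1+o(1))\sigma_i/\delta$ uniformly for these $i$. For $j\le n+1$, (2.4) yields

$$x_{j+2m}\le x_{j+m}\le(1+o(1))\frac{\sigma_j}{\chi\delta}.$$

Hence $\sqrt\chi\,\{x_{2m+1},\dots,x_k\}$ is admissible for small $\beta$. By Lemma 2.1 (i), its value of $W$ is less than $1/(\sqrt\chi\,\varepsilon')<1/\varepsilon$. This set has $n+1$ elements, a contradiction. □

**Lemma 2.4.** *There is $\Gamma=\Gamma(\gamma)$ such that, for small $\beta$, the interval $(0,\Gamma n]$ contains a hard admissible set of at least $n-3m$ elements.*

*Proof.* Take a hard admissible set of $n$ elements, remove the $m$ largest, and multiply the others by $\chi$. By (2.4) and Lemma 2.1 (i), the resulting set $\Xi_0$ is admissible and $W(\Xi_0)\le1/(\chi\varepsilon)$. Put $b_0:=c_\varepsilon n$, which is at least $1$ for small $\beta$.

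Suppose first that at most $2m$ elements of $\Xi_0$ lie in $(0,b_0]$. Then $\sigma_{n-3m}/\delta>b_0$. So the set of Lemma 2.1 (iii) with $k=n-3m$ is admissible, and we are done.

Otherwise, choose $\Lambda=\Lambda(\gamma)\ge4$ with

$$\Lambda^2\ge8/\gamma,\qquad 8e\,(8/\Lambda^2)^\gamma\le1/2.$$

One of the intervals $(\Lambda^ib_0,\Lambda^{i+1}b_0]$, $0\le i<\lceil1/\gamma\rceil$, contains at most $m$ elements of $\Xi_0$. Call it $(b,\Lambda b]$. We form $\Xi$ from $\Xi_0$ in three steps:

1. Delete the elements in $(b,\Lambda b]$.
2. Delete the $m$ largest elements in $(0,b]$. At least $m$ remain there, and we call them *low*.
3. Replace the $h\le n$ elements above $\Lambda b$, if there are any, by $h$ *new* points with squares $\Lambda^2b^2(1+i/h)/2$, $1\le i\le h$.

Elements have only been deleted or decreased, so $\Xi$ is admissible. It has at least $n-3m$ elements, none larger than $\Gamma n$ with $\Gamma:=c_\varepsilon\Lambda^{\lceil1/\gamma\rceil}$. It remains to estimate $W(\Xi)$.

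Consider the term of a low element $x$ in (2.1). An element $y>x$ contributes the factor $(1-t)^{-1}\ge1$, where $t=(1+x^2)/(1+y^2)$. Since $(1-t)^{-1}\ge e^t$, the elements deleted in step 2 contributed at least

$$\exp\big(m(1+x^2)/(2b^2)\big).$$

For a new point we have $t\le2(1+x^2)/(\Lambda b)^2\le1/4$, and hence $(1-t)^{-1}\le e^{2t}$. The new points therefore contribute at most

$$\exp\big(4n(1+x^2)/(\Lambda b)^2\big).$$

Since $\Lambda^2\ge8/\gamma$, the term of $x$ has not increased.

Now consider the term of the $i$-th new point. Each low element contributes a factor of at most $2b^2/(\Lambda^2b^2/2-b^2)\le8/\Lambda^2<1$. The other new points together contribute at most $(4h)^{h-1}/((i-1)!\,(h-i)!)$, and the sum of these bounds over $i$ is

$$(8h)^{h-1}/(h-1)!\le(8e)^h.$$

The new points exceed $1$, so their terms add up to at most $(8e)^n(8/\Lambda^2)^{\gamma n}\le2^{-n}$. Altogether,

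$$W(\Xi)\le1/(\chi\varepsilon)+2^{-n}<1/\varepsilon$$

for small $\beta$. □

## 3 A Lower Bound for All Methods

### 3.1 Construction of the State Equation

Let $\Xi$ be the set from Lemma 2.4, with $k\ge n-3m$ elements. Take $A$ and $z$ from Lemma 2.2 (ii), so that $\|A\|\le\Gamma n\delta$.

The matrix $A$ is invertible and $z$ is cyclic for $AA^*$. Hence Golub-Kahan bidiagonalization [6] gives orthonormal bases $e_1,\dots,e_k$ and $v_1,\dots,v_k$ with

$$z=\|z\|e_1,\qquad Av_j=t_{2j-1}e_j+t_{2j}e_{j+1},\qquad \operatorname{span}\{v_1,\dots,v_j\}=\mathcal K_j, \tag{3.1}$$

where $t_{2k}=0$. We shall produce each of the small numbers $t_1,\dots,t_{2k-1}$ by a long chain of state variables.

Let $K_0$ be the tridiagonal $M\times M$ matrix with diagonal entries $(\kappa+1)/2$ and off-diagonal entries $-(\kappa-1)/4$. This is a finite-difference reaction-diffusion operator, and its spectrum lies in $[1,\kappa]$. Since $(\kappa+1)/(\kappa-1)=(\rho+\rho^{-1})/2$, Cramer's rule gives

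$$g:=(K_0^{-1})_{1M}=\frac4{\kappa-1}\,\frac{\rho^{-1}-\rho}{\rho^{-M-1}-\rho^{M+1}}\ge c_\kappa\rho^M,\qquad c_\kappa:=\frac{4(1-\rho^2)}{\kappa-1}.$$

We choose the largest $M$ with $c_\kappa\rho^M\ge\sqrt2\,\Gamma n\delta$. Then

$$M=\frac{\log(1/(n\delta))}{|\log\rho|}+O(1)\to\infty. \tag{3.2}$$

Regard the $e_j$ as vectors in $Z$ and the $v_j$ as vectors in $Q$. Take orthonormal vectors $w_{i,l}\in X$ for $1\le i\le2k-1$ and $1\le l\le M$. Let $K$ act as $K_0$ on each chain $w_{i,1},\dots,w_{i,M}$, and as the identity on the orthogonal complement of the chains. Define

$$E^*e_j:=\frac{w_{2j-2,M}+w_{2j-1,1}}{\sqrt2},\qquad Lv_j:=\frac{\sqrt2}{g}\big(t_{2j-1}w_{2j-1,M}+t_{2j}w_{2j,1}\big), \tag{3.3}$$

omitting the terms with chain number $0$ or $2k$. Let $E^*$ and $L$ vanish on the orthogonal complements of the $e_j$ and the $v_j$, respectively.

For each operator in (3.3), the images of different basis vectors are orthogonal. Hence $\|E\|\le1$ and $\|L\|\le\sqrt2\|A\|/g\le1$. Moreover,

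$$EK^{-1}Lv_j=t_{2j-1}e_j+t_{2j}e_{j+1}.$$

Thus $T$ is $A$ extended by zero. The problem satisfies (1.2), wherever the three orthonormal systems are placed in $\ell^2$.

### 3.2 The Number of Products

**Theorem 3.1 (Lower Bound).** *Let Assumption 1 hold, and fix $\kappa>1$ and $\varepsilon>0$. Then, as $\beta\to0$,*

$$N_{\rm all}\ge(2-o(1))\,\frac{n}{|\log\rho|}\log\frac1{n\delta}.$$

*Proof.* List the vectors of the construction as $\varphi_1,\varphi_2,\dots$ in the order

$$e_1,\ w_{1,1},\dots,w_{1,M},\ v_1,\ w_{2,1},\dots,w_{2,M},\ e_2,\ \dots,\ w_{2k-1,1},\dots,w_{2k-1,M},\ v_k.$$

Each of the five operators maps a listed vector in its domain to a combination of that vector and its neighbours in the list. Neighbours within a chain are linked only by $K$. A vector orthogonal to all listed vectors of its space is fixed by $K$ and annihilated by the other operators.

Given a method, we place the $\varphi_i$ in $\ell^2$ while it runs. Initially only $\varphi_1=e_1$ is placed. Every vector placed later is a unit vector orthogonal to all placed vectors of its space and to all vectors of that space which the method has submitted so far.

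Suppose that $\varphi_1,\dots,\varphi_s$ have been placed and the method submits an operator and a vector $x$. If this operator links $\varphi_s$ to $\varphi_{s+1}$, we place $\varphi_{s+1}$. By our rule, $x$ will be orthogonal to every $\varphi_i$ of its space with $i>s$. The product is therefore determined by $x$ and the placed vectors, and we return it. It remains correct however the placement is completed.

Each step places at most one vector, and an advance within a chain requires a product with $K$. Suppose that the method returns $q$ after fewer than $(2k-1)(M-1)$ such products. Then $v_k$ has not been placed. We complete the placement, treating $q$ as one more submitted vector.

This gives a problem in the class on which the method returns $q$, and $q\perp v_k$. By (3.1), $q=q'+q''$ with $q'\in\mathcal K_{k-1}$ and $q''$ orthogonal to all $v_j$. Since $Tq''=0$, Lemma 2.2 (ii) gives

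$$J(q)\ge J(q')>(1+\varepsilon^2)\min J,$$

contrary to (1.3). Hence $N_{\rm all}\ge(2k-1)(M-1)$. The claim follows from (3.2) and $k\ge n-3\lceil\gamma n\rceil$, since $\gamma$ is arbitrary. □

The bound also holds for the identification problem as a whole. It therefore cannot be avoided by warm starts or by another outer iteration.

**Corollary 3.2.** *Let $\tau\ge1$, and regard $\delta$ as a noise level. Consider a deterministic procedure with the same access to the operators as a method. Suppose that it returns $q$ with $\|Tq-z\|\le\tau\delta$ and $\|q\|\le\tau$ whenever (1.2) holds and $\|T\hat q-z\|\le\delta$ for some $\|\hat q\|\le1$. Then its cost obeys the bound of Theorem 3.1, with $\varepsilon^2=2\tau^2-1$.*

*Proof.* The value $\min J$ does not depend on the placement, so we may scale $z$ such that $\min J=\delta^2$. The minimizer of $J$ is then a valid $\hat q$. The output must satisfy $J(q)\le2\tau^2\delta^2=(1+\varepsilon^2)\min J$, and the preceding proof applies. □

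Since the state equation $Ku-Lq=0$ is linear, the nonlinearity conditions of [3] hold trivially in this example.

**Remark 1.** The proof works in $\mathbb R^D$ if $D$ exceeds the length of the list plus the total number of products. It also remains valid if arbitrary functions of $E^*E$, $EE^*$, $L^*L$ and $LL^*$, such as pseudo-inverses, may be applied free of charge. These operators can additionally link the two chain ends next to an $e_j$ or $v_j$, but never two neighbours within a chain.

**Remark 2.** Suppose that the class is restricted by $s_j(E)\le j^{-b}$ and $s_j(L)\le j^{-c}$, where $b,c\ge0$ and $n^{1+b+c}\delta\to0$. In (3.3), multiply $E$ by $n^{-b}$ and $L$ by $n^b$, and take the largest $M$ with $c_\kappa\rho^M\ge\sqrt2\,\Gamma n^{1+b+c}\delta$. Then $\|E\|\le n^{-b}$ and $\|L\|\le n^{-c}$, and both operators have rank at most $n$. So Theorem 3.1 holds for the restricted class, with $n^{1+b+c}\delta$ in place of $n\delta$ in the logarithm.

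## 4 Simultaneous Solution at Optimal Cost

To attain the lower bound, we must work with state solves whose error is much larger than $\delta$. We therefore keep their starting vector as an additional unknown. The method combines a penalty formulation [9, 10], incomplete state solves [1] and Chebyshev preconditioning of the constraint [15, 16]. Its optimality comes from giving the constraint a *small* weight, only slightly above the error of the solver.

Let $r(t)=1-tp(t)$ be the Chebyshev residual polynomial of degree $M$ for $[1,\kappa]$. Then $R:=r(K)$ satisfies $\|R\|\le\eta:=2\rho^M$. Starting from $u$, $M$ Chebyshev steps for the state equation yield

$$y(q,u):=u+p(K)(Lq-Ku).$$

**Method 1 (Weakly Penalized Simultaneous CG).** Let $\mu:=\log(1/(n\delta))$, and let $M$ be the least integer with $\eta\le n\delta/\mu^3$. Starting at zero, apply CG to

$$\tilde J(q,w):=\|Ey-z\|^2+\mu^2\eta^2\|u-y\|^2+\beta\big(\|q\|^2+\|w\|^2\big), \tag{4.1}$$

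where $u:=\mu w$ and $y:=y(q,u)$. Return the component $q$ of the last iterate.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, Method 1 achieves (1.3) for all problems satisfying (1.2) within $(1+o(1))n$ steps. It uses $O(n)$ products with $E$, $L$ and their adjoints, and at most*

$$(2+o(1))\,\frac n{|\log\rho|}\log\frac1{n\delta}$$

*products with $K$.*

*Proof.* We have $\mu\to\infty$ and $\eta\to0$, so we may assume $\mu\ge1$ and $\eta\le1/2$. Put $S:=K^{-1}L$. Then $\|S\|\le1$ and

$$y=Sq+R(u-Sq),\qquad u-y=(I-R)(u-Sq). \tag{4.2}$$

We first compare $\tilde J$ with $J$. The choice $u=Sq$ gives $y=u$, and hence $\min\tilde J\le(1+\mu^{-2})\min J$. For arbitrary $(q,w)$, (4.2) gives

$$\|Tq-Ey\|\le\eta\|u-Sq\|\le2\eta\|u-y\|.$$

By the triangle and Cauchy-Schwarz inequalities, $J(q)\le(1+4\mu^{-2})\tilde J(q,w)$. It therefore suffices to reach $\tilde J\le(1+\varepsilon'^2)\min\tilde J$, where

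$$1+\varepsilon'^2:=\frac{1+\varepsilon^2}{(1+\mu^{-2})(1+4\mu^{-2})},\qquad \varepsilon'\to\varepsilon.$$

Next, $\tilde J=J_A$ for the data $(z,0)$ and the operator $A(q,w):=(Ey,\ \mu\eta(u-y))$. By (4.2),

$$\|A(q,w)-(Tq,0)\|\le\big(\eta+\tfrac32\mu\eta\big)\|u-Sq\|\le\theta\,\|(q,w)\|,$$

with $\theta:=4\mu^2\eta\le4n\delta/\mu=o(n\delta)$. By the min-max principle, the $j$-th largest element of any finite subset of the spectrum of $(AA^*)^{1/2}$ is at most $\sigma_j+\theta$. Lemma 2.3 and Lemma 2.2 (i), used with $\varepsilon'$, show that $(1+o(1))n$ steps suffice, uniformly over the class.

Finally, a product with $A$ takes $M$ products with $K$. The same is true of the adjoint, because

$$A^*(f_1,f_2)=\big(L^*p(K)f,\ \mu(f-Kp(K)f+\mu\eta f_2)\big),\qquad f:=E^*f_1-\mu\eta f_2.$$

Since $M=(\mu+3\log\mu)/|\log\rho|+O(1)$, the cost is as stated. □

Theorems 3.1 and 4.1 prove the first formula in (1.4). The formula is unchanged if all five kinds of products are counted.

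## 5 Elimination of the State

For reduced methods, the degree of the solver and the number of solves can be determined separately.

**Theorem 5.1.** *Under the assumptions of Theorem 3.1,*

$$N_{\rm red}\sim\frac{2n}{|\log\rho|}\log\frac1\delta.$$

*Proof.* For the upper bound, take $p$ and $\mu$ as in Section 4, but with the least $M$ such that $\eta\le\delta/\mu$. Then $A:=Ep(K)L$ satisfies $\|A-T\|\le\eta=o(n\delta)$, and

$$|J_A(q)^{1/2}-J(q)^{1/2}|\le\eta\|q\|\le\mu^{-1}J(q)^{1/2}.$$

So it suffices to minimize $J_A$ with a suitable tolerance $\varepsilon'\to\varepsilon$. By Lemmas 2.2 and 2.3, CG does this in $(1+o(1))n$ steps. Moreover, $M\sim\log(1/\delta)/|\log\rho|$.

Conversely, consider any reduced method, with polynomial $p$. Take $A$ and $z$ from Lemma 2.2 (ii) for a hard admissible set of $n$ elements, and let $K=E=I$ and $L=A$. Then $Ep(K)L=p(1)A$. The argument of Theorem 3.1, applied to the list $e_1,v_1,\dots,e_n,v_n$, shows that the method needs at least $2n-1$ products in the worst case.

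It remains to bound the degree. The next example depends only on the vanishing of $Ep(K)L$, so we may rescale $p$ such that $\psi(t):=tp(t)$ satisfies $\max_{[1,\kappa]}|\psi|=\psi(\xi_1)=1$ for some $\xi_1\in[1,\kappa]$. The polynomial $1-\psi$ equals one at zero. By the extremal property of Chebyshev polynomials, there is $\xi_2\in[1,\kappa]$ with $1-\psi(\xi_2)\ge\rho^{\deg p+1}$. Consider the two problems

$$K=\begin{pmatrix}\xi_1&0\\0&\xi_2\end{pmatrix},\qquad L=\frac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix},\qquad E=\pm\frac{\sigma_1}{\sqrt2}\big(-p(\xi_2),\ p(\xi_1)\big),\qquad z=1,$$

extended to $\ell^2$ as before. Since $|p|\le1$ on $[1,\kappa]$, both satisfy (1.2). We have

$$Ep(K)L=0,\qquad T=\pm\frac{\sigma_1(1-\psi(\xi_2))}{2\xi_1\xi_2}.$$

The method returns the same $q$ for both signs. For one of them $Tq\le0$, and hence $J(q)\ge1$. Since $\min J=\delta^2/(T^2+\delta^2)$, (1.3) forces $|T|\le\varepsilon\delta$. Therefore $\sigma_1\rho^{\deg p+1}\le2\kappa^2\varepsilon\delta$, that is,

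$$\deg p\ge\frac{\log(1/\delta)}{|\log\rho|}-O(1).$$

Multiplication by $2n-1$ completes the proof. □

## 6 Application to Mildly and Severely Ill-Posed Problems

We can now express the speed-up through the degree of ill-posedness.

**Theorem 6.1 (Optimal Speed-up).** *Let Assumption 1 hold, and fix $\kappa>1$ and $\varepsilon>0$. Then $N_{\rm red}/N_{\rm all}$ remains bounded as $\beta\to0$. If the limit $a:=\lim_{j\to\infty}\log(1/\sigma_j)/\log j\in(0,\infty]$ exists, then*

$$\lim_{\beta\to0}\frac{N_{\rm red}(\beta)}{N_{\rm all}(\beta)}=1+\frac1a.$$

*Proof.* By Theorems 3.1, 4.1 and 5.1,

$$\frac{N_{\rm all}}{N_{\rm red}}\sim1-\frac{\log n}{\log(1/\delta)}.$$

If $\sigma_j=O(j^{-a'})$, the last inequality in (2.3) gives $n=O(\delta^{-1/(a'+1)})$. Assumption 1 provides such an $a'>0$, which proves boundedness. If $\sigma_j\ge cj^{-a''}$, the first statement in (2.3) gives $n\ge c'\delta^{-1/(a''+1)}$. Letting $a'\uparrow a$, and $a''\downarrow a$ if $a$ is finite, we obtain $\log n/\log(1/\delta)\to1/(a+1)$. □

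The limit depends neither on the preconditioner nor on the accuracy. Reduced methods with adaptive inner tolerances have an optimal cost between $N_{\rm all}$ and $N_{\rm red}$, so the speed-up over them is asymptotically at most $1+1/a$.

**Example 6.2.** For $\sigma_j=e^{-\omega j}$, (2.3) gives $n\sim\omega^{-1}\log(1/\delta)$. Hence

$$N_{\rm all}\sim N_{\rm red}\sim\frac{\log^2(1/\beta)}{2\omega|\log\rho|}.$$

Elimination is asymptotically optimal, including the constant. By Remark 2, this remains true if $E$ and $L$ are known to satisfy $s_j(E)\le j^{-b}$ and $s_j(L)\le j^{-c}$.

**Example 6.3.** For $\sigma_j=j^{-a}$, both costs are of exact order $\beta^{-1/(2a+2)}\log(1/\beta)$.

The potential problem of [3, Section 6] uses $Q=H^d(\Omega)$, $X=H_0^1(\Omega)$ and $Z=L^2(\Omega)$ in dimension $d$. For a smooth domain and a bounded state, the Sobolev embeddings give $s_j(E)=O(j^{-1/d})$ and $s_j(L)=O(j^{-1-1/d})$. After scaling, its linearizations therefore belong to the class with $a=1+2/d$. The optimal speed-up for this class tends to $4/3$, $3/2$ and $8/5$ for $d=1,2,3$.

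Our upper bounds apply to the potential problem itself. The lower bound concerns the class, so it does not contradict the timings in [3]. It shows that large speed-ups cannot be guaranteed for small $\beta$ from $\kappa$ and the decay of $s_j(T)$ alone.

## 7 Conclusions and Outlook

For deterministic black-box methods on the class (1.2), under Assumption 1, we have determined the asymptotic worst-case cost of an LMSQP-step, including its leading constant. Keeping the state as an unknown allows the accuracy of the state solves to be relaxed from $\sqrt\beta$ to about $n\sqrt\beta$. No further gain is possible to leading order.

The lower bound does not cover randomized methods, or methods that use additional structure such as a hierarchy of grids. The upper bounds assume exact arithmetic. If $E$ and $L$ are known to have decay exponents $b$ and $c$ with $b+c<a<\infty$, Remark 2 bounds the asymptotic speed-up by $(a+1)/(a-b-c)$. The case $b+c=a$, which contains the potential problem with distributed data, remains open. There, a method that exploits the compactness of $E$ and $L$ separately might gain an unbounded factor.
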